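# How Many Filtering Operations Does Graph Subset Selection Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast subset selection methods, including the G-optimal method of Li et al., replace the Laplacian eigenvectors by a low-pass filter and read one column of it per selected node. We determine, up to logarithmic factors, how far this cost can be reduced when the graph is accessed only by filtering vectors. Consider bandwidth $K$, $N\ge 2K$ nodes and a budget of $K+s$ samples, with $s+1$ at most a small constant times $K$. Finding a set that permits unique recovery takes $\Omega(K\sqrt{\ln(s+2)}/(s+1))$ filtering operations on some weighted complete graph, even for adaptive randomized methods. If the diagonal of the filter is supplied for free, a threshold of order $K/(s+1)$ remains: below it, the mean squared error can be forced to be $\Omega(KN)$. Conversely, $O(K\ln^8K/(s+1)+\ln N)$ exact applications of the ideal low-pass filter achieve error $O(KN/(s+1))$ on every graph, with probability $0.9$.

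**Index Terms.** Graph signal processing, sampling theory, optimal experimental design, query complexity.

## I. Introduction

Measurements on sensor, transport and social networks are often modeled as combinations of the first $K$ Laplacian eigenvectors of a graph with $N$ nodes. Such a signal is determined by its values on $K$ well-chosen nodes [3]. Subset selection looks for these nodes, or for a slightly larger set that is less sensitive to noise.

Random methods are cheap but use many samples. Filtering $O(\ln N)$ random vectors is enough to select $O(K\ln K)$ good nodes [4]. Deterministic methods with error guarantees work with as few as $K$ nodes, but they start from an explicit basis of the eigenspace [7].

Eigen-decomposition-free methods aim to combine the two advantages. Li et al. [1] gave a G-optimal criterion that depends on the graph only through its low-pass filter $T$. Their FAGOD algorithm, like the earlier method of [2], first approximates $T$. It then selects nodes greedily from the diagonal and one column per selected node. Its best reported results occur when the budget equals the bandwidth. The methods of [5], [6] also filter about once per selected node. However, $K$ independent columns of $T$ already span the whole eigenspace.

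We ask whether selection can succeed with much less information. Write the budget as $K+s$, and call one filtering operation a *query*. Our contributions are the following.

1. For $N\ge2K$ and $s+1\le cK$, unique recovery needs $\Omega(K\sqrt{\ln(s+2)}/(s+1))$ queries. At $s=0$, selection therefore needs as many queries as computing the eigenspace, up to a constant.
2. In the same range, a free diagonal does not move the threshold for noisy recovery. With at most $cK/(s+1)$ queries, the mean squared error can still be forced to be $\Omega(KN)$.
3. For $0\le s\le K$, a randomized method attains error $O(KN/(s+1))$ with $O(K\ln^8K/(s+1)+\ln N)$ exact low-pass queries. For example, $\sqrt K$ spare samples reduce the cost to $\sqrt K$ queries, up to logarithms.

The closest lower bounds concern trace estimation [11], rank [12] and linear regression [13] from matrix-vector products. We borrow from this literature, especially [13], the principle that the unexplored part of a rotation-invariant matrix remains random. Our algorithm builds on the regularized reverse volume sampling of Dereziński and Warmuth [8], which deletes one row at a time. Its new step deletes a whole batch with a test that never forms the batch's Gram matrix. Batched proposals with rejection appear in [9], batched selection of $O(K)$ rows in [10], and score estimation by random projection in [14]. We know of no published lower bound for selection in this model, and no published method that reaches $K+o(K)$ nodes with $o(K)$ queries.

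The lower bounds use weighted complete graphs. They do not restrict preprocessing that reads all entries of the Laplacian, such as the Jacobi stage of FAGOD.

Section II sets up the problem. Section III states the lower bounds, Section IV presents the algorithm, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Graph Signal Processing

Let $L$ be the Laplacian of an undirected weighted graph on $N$ nodes. We assume that its $K$-th and $(K+1)$-th smallest eigenvalues differ. The letters $c,C$ denote positive absolute constants, which we do not optimize. Table I lists the other notation.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $V$ | $N\times K$ matrix of the first $K$ orthonormal eigenvectors |
| $v_i^\top$, $V_S$ | row $i$ of $V$, and the rows indexed by $S$ |
| $T=VV^\top$ | ideal low-pass filter |
| $A_S=V_S^\top V_S$ | information matrix |
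| $f(X)$ | largest diagonal entry of $X$ |

### B. Problem Formulation

A bandlimited signal has the form $x=V\xi$. Its values on $S$ determine it exactly when $\operatorname{rank}V_S=K$.

**Definition 1.** A *query* submits a vector $z$ and receives either $Tz$ or $h(L)z$, for a function $h$ of the caller's choice. A *$(q,s)$-selector* knows $N$ and $K$, makes at most $q$ queries, and returns a set of at most $K+s$ nodes. It may be adaptive and randomized. Arithmetic is exact, and computation between queries is unrestricted.

A product with $L$, a polynomial filter of any degree, and a column of $T$ each cost one query.

### C. Design Criteria

Under independent noise of unit variance, the least-squares estimate of $\xi$ has covariance $A_S^{-1}$. Its mean squared error is $\operatorname{tr}A_S^{-1}$. The two G-optimal criteria in [1] are the worst node variance $f(VA_S^{-1}V^\top)$ and the worst coefficient variance $f(A_S^{-1})\le\|A_S^{-1}\|$. We set all these quantities to $+\infty$ when $A_S$ is singular. FAGOD greedily minimizes the surrogate $f((T_{SS}+\mu I)^{-1})$.

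We do not use the approximate supermodularity of $f((A_S+\mu I)^{-1})$ asserted in [1, Theorem 1], because it fails on the three-node path with $K=2$. There, adding the middle node to the empty set leaves the value at $1/\mu$. Adding it to the two endpoints lowers the value from $1/(\mu+2/3)$ to $1/(\mu+1)$.

## III. Lower Bounds for Filter-Based Selection

### A. Unique Recovery

Suppose that $T$ splits into blocks whose size is a large multiple of $q$. Then $q$ queries cannot reveal the exact rank of a block. A selector must either spend a spare sample on each of roughly $K/q$ blocks or risk undersampling one of them.

**Theorem 1.** There is a constant $c>0$ such that the following hold for $N\ge2K$.

(i) Let $s+1\le cK$ and
$$q\le \frac{cK\sqrt{\ln(s+2)}}{s+1}.$$
For every $(q,s)$-selector, there is a weighted complete graph on which $\Pr[\operatorname{rank}V_S=K]<1/3$.

(ii) Let $1\le q\le cK$. For every $(q,0)$-selector, there is a weighted complete graph on which $\mathbb E[K-\operatorname{rank}V_S]\ge cK/q$.

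*Proof.* See Appendix A.

Part (ii) gives an error floor even without noise. If $\xi$ is standard Gaussian, its component in $\ker V_S$ is independent of the samples. Every reconstruction, including one that knows the graph, therefore loses an expected fraction $c/q$ of the signal energy.

### B. Noisy Recovery with a Known Diagonal

The diagonal of $T$ would reveal the block ranks, and the greedy stage of FAGOD does read the diagonal. Our second construction has a fixed diagonal, so it covers this stronger form of access.

**Theorem 2.** There is a constant $c>0$ such that the following holds for $N\ge2K$ and $1\le q\le cK/(s+1)$. For every $(q,s)$-selector that is also given the diagonal of $T$, there is a weighted complete graph on which, with probability at least $2/3$,
$$\operatorname{tr}A_S^{-1}\ge\|A_S^{-1}\|\ge cKN,\qquad f(VA_S^{-1}V^\top)\ge \frac{cK^2}{q}.$$

*Proof.* See Appendix B.

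By Cramer's rule, $K$ rows that maximize $|\det V_S|$ satisfy $f(VA_S^{-1}V^\top)\le K$. Theorem 2 shows that guaranteeing this order at budget $K$ takes $\Omega(K)$ queries. For that goal, the number of columns read by FAGOD cannot be reduced by more than a constant factor.

## IV. A Fast Method That Nearly Attains the Bounds

### A. Two Scores

The method works with rescaled rows $u_i^\top$, indexed by a candidate set $S_0$ and stacked in a matrix $U$. For $S\subseteq S_0$, put $Z_S=U_S^\top U_S+\mu I$ and
$$\kappa_i(S)=\mu\big[(U_SU_S^\top+\mu I)^{-1}\big]_{ii}\quad(i\in S),\qquad 
\ell_i(S)=u_i^\top Z_S^{-1}u_i\quad(i\in S_0).$$
For the rescaled rows, the maximum of $\kappa_i/\mu$ is the FAGOD surrogate, and $\ell_i$ is a regularized node variance. We use $\kappa_i$ to propose deletions and $\ell_i$ to approve them. Hats denote estimates.

### B. The Algorithm

Set
$$\beta=8\ln(200K),\qquad p_0=\min\{1,\beta K/N\},\qquad n=500Np_0,$$
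$$\Lambda=1+\ln\frac{2n}{s+1},\qquad \gamma=\frac1{300\Lambda},\qquad \mu=\frac{(s+1)^2}{4\cdot10^7\beta Kn}.$$

**Algorithm 1: Batched thinning**

1. *Presample.* Estimate every $T_{ii}$ within a factor $2$. Put each node $i$ in $S_0$ independently with probability $p_i=\min\{1,2\beta\hat T_{ii}+p_0\}$. Let $u_i=v_i/\sqrt{p_i}$ and $S=S_0$.
2. *Thin.* While $d=|S|-K>s/2$, perform this round:
   - Estimate all $\kappa_i(S)$.
   - Make $\lceil\gamma^2d\rceil$ independent draws from $S$, with probabilities proportional to $\hat\kappa_i$. Let $R$ be the set of nodes drawn.
   - Estimate all $\ell_i(S\setminus R)$.
   - Delete each $i\in R$ for which $\hat\kappa_i(1+\hat\ell_i)\le e^{3\gamma}$.
3. *Repair.* Estimate all $\ell_i(S)$. Add each $i\in S_0$ independently with probability $p_i'=\min\{1,4\beta\mu\hat\ell_i+\mu\}$, and return the resulting set.

The estimates in Steps 2 and 3 have relative accuracy $e^{\pm\gamma}$. They come from queries alone, so $U$ is never formed. The algorithm gives up and returns any $K$ nodes if $|S_0|>n$, if Step 2 exceeds $(\Lambda+1)/\gamma^2$ rounds, or if the final set exceeds the budget.

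### C. Performance Analysis

**Theorem 3.** Let $K\ge2$ and $0\le s\le K$. Algorithm 1 uses
$$O\!\left(\frac{K\ln^8K}{s+1}+\ln N\right)$$
exact products with $T$ and polynomially many other operations. It returns a set $S$ of at most $K+s$ nodes. On every graph, with probability at least $0.9$,
$$\operatorname{tr}A_S^{-1}\le\frac{CKN}{s+1},\qquad 
f(A_S^{-1})\le\|A_S^{-1}\|\le\frac{CKN\ln K}{(s+1)^2}.$$

*Proof.* See Appendix C.

For $N\ge 2K$, these are the orders guaranteed in [7] with $V$ fully known, apart from the factor $\ln K$. Comparison with Theorem 2 shows that the guaranteed mean squared error falls by a factor of order $s+1$ within a polylogarithmic window around $K/(s+1)$ queries.

Since $K$ Gaussian queries span the range of $T$ almost surely, Theorems 1 and 3 also give the following.

**Corollary 1.** Let $N\ge2K$, $K\ge 2$ and $s+1\le cK$. Let $q^*$ be the least $q$ for which some $(q,s)$-selector achieves $\operatorname{rank}V_S=K$ with probability at least $2/3$ on every graph. Then
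$$\frac{cK\sqrt{\ln(s+2)}}{s+1}\le q^*\le\min\left\{K,\ \frac{CK\ln^8K}{s+1}+C\ln N\right\}.$$

## V. Conclusion

When a graph is accessed through filters, the worst-case cost of selecting $K+s$ nodes is $K/(s+1)$ queries up to logarithms, for $N\ge2K$ and $s+1\le cK$. One filtering operation per selected node is thus optimal in order when the budget equals the bandwidth, and polynomially many spare samples give a polynomial saving. The exact logarithmic factor and the corresponding lower bound for sparse graphs remain open.

## Appendix A. Proof of Theorem 1

We first turn projections into graphs.

**Lemma 1.** Let $T$ be an orthogonal projection of rank $K$ with $T\mathbf 1=\mathbf 1$. Then $T$ is the low-pass filter of a complete graph with weights in $[3/2,5/2]$. Every query to this graph can be answered from one product with $T$.

*Proof.* Take $L=(2N+1)I-2\cdot\mathbf 1\mathbf 1^\top-T$. Its rows sum to zero. Its off-diagonal entries are $-(2+T_{ij})$, and $|T_{ij}|\le1/2$. The eigenvalues are $0$ on $\mathbf 1$, $2N$ on the rest of the range of $T$, and $2N+1$ on $\ker T$. Hence $h(L)$ is a known linear combination of $I$, $\mathbf 1\mathbf 1^\top$ and $T$. ∎

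Both lower bounds use a random block-diagonal $T$, and averaging then yields a single bad graph. The random blocks have total rank $K-K'$ with $K'\ge1$, and they occupy at most $(K-K')N/K$ nodes. The remaining nodes carry a fixed projection of rank $K'$ whose range contains their constant vector. We call it the *filler block*. The quantities in Theorems 1 and 2 do not depend on the orthonormal basis $V$, so we may take $V$ block diagonal.

**The construction.** Fix integers $r,\Delta\ge1$ and $k\ge\max\{4\Delta,64q\}$ with $2r(k+1)<K$. Take $r$ pairs of blocks, with $2k+1$ nodes in each block. Give pair $j$ an independent uniform sign $\sigma_j$.

On each block, $T$ is the projection onto the constant vector plus a uniformly random projection of its $2k$-dimensional complement. The two random projections of pair $j$ have ranks $k+\sigma_j\Delta$ and $k-\sigma_j\Delta$. All of them are independent given the signs. Each pair thus has total rank $2(k+1)$.

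**Lemma 2.** For any selector making at most $q$ queries, there is a random array $\omega$ with these properties:

- Given $\omega$, the signs are independent of one another and of the output $S$.
- Call pair $j$ *undecided* if both of its signs have conditional probability at least $\theta=\frac12e^{-3\Delta^2}$ given $\omega$. Each pair is undecided with probability at least $14/15$.

*Proof.* Let $Q$ be a uniform projection of rank $\rho$ in dimension $\nu$, where $0<\rho<\nu$. For a fixed unit vector $z$, write
$$Qz=\omega z+\sqrt{\omega(1-\omega)}\,z',\qquad z'\perp z,\quad\|z'\|=1.$$
Then $\omega\sim\mathrm{Beta}(\rho/2,(\nu-\rho)/2)$. Invariance under the orthogonal maps fixing $z$ shows that $z'$ is uniform and independent of $\omega$.

The plane spanned by $Qz$ and $z-Qz$ is invariant under $Q$. On it, $Q$ is known and has rank one. Invariance under the maps fixing both $z$ and $z'$ shows that, on the complement of this plane, $Q$ is conditionally a uniform projection of rank $\rho-1$.

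Assume that exactly $q$ queries are made, and apply this fact to every block at every query. Take $z$ to be the normalized component of the query in the unexplored subspace of the block. If that component vanishes, take any unit vector there. Revealing $Qz$ determines the answer. At time $t=0,\dots,q-1$, the scalar for a block with random rank $k\pm\Delta$ has law
$$\mathrm{Beta}\left(\frac{k-t\pm\Delta}{2},\ \frac{k-t\mp\Delta}{2}\right),\tag{1}$$
whatever the history.

The interaction can therefore be generated in two stages. First draw all these scalars, independently given the signs, and call the array $\omega$. Then run the selector, drawing the uniform directions $z'$ as needed. The second stage does not use the signs, which proves the first property.

The ratio of the two densities in (1) is $(x/(1-x))^\Delta$. Hence the posterior log-odds $Y_j$ of $\sigma_j$ is $\Delta$ times a signed sum of $2q$ terms of the form $\ln(\omega/(1-\omega))$.

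For a $\mathrm{Beta}(a,b)$ variable, such a term has mean $\psi(a)-\psi(b)$ and variance $\psi'(a)+\psi'(b)$, where $\psi$ is the digamma function. Here $|a-b|=\Delta$ and $a,b\ge k/4\ge1$. Also $\psi'(x)\le2/x$ for $x\ge1$. Thus
$$|\mathbb E[Y_j\mid\sigma_j]|\le\frac{16q\Delta^2}{k}\le\frac{\Delta^2}4,\qquad 
\operatorname{Var}(Y_j\mid\sigma_j)\le\frac{32q\Delta^2}{k}\le\frac{\Delta^2}2.$$
Chebyshev's inequality gives $\Pr[|Y_j|>3\Delta^2]\le8/121<1/15$. If $|Y_j|\le3\Delta^2$, the pair is undecided. ∎

*Proof of Theorem 1(i).* Choose
$$\Delta=\max\left\{1,\left\lfloor\sqrt{\ln(s+1)/6}\right\rfloor\right\},\qquad 
r=\left\lceil\frac{500(s+1)}\Delta\right\rceil,\qquad 
k=\left\lfloor\frac{K-1}{2r}\right\rfloor-1.$$
We have $\Delta\ge\frac15\sqrt{\ln(s+2)}$. For $c\le10^{-6}$,
$$k\ge\frac K{2r}-2\ge\frac{K\Delta}{2000(s+1)}\ge\max\{4\Delta,64q\}.$$
Moreover $r\ge24e^{3\Delta^2}$. For $\Delta=1$, this follows from $r\ge500$. For $\Delta\ge2$, both $\Delta$ and $e^{3\Delta^2}$ are at most $\sqrt{s+1}$.

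By Markov's inequality, at least $3r/4$ pairs are undecided except with probability $4/15$. Fix such an $\omega$, and fix $S$.

Full rank requires at least $2(k+1)$ samples in every pair and at least $K'$ in the filler block, so assume that $S$ has these. A pair with enough samples for both signs uses at least $2\Delta$ more. There are at most $s/(2\Delta)\le r/2$ such pairs.

At least $r/4$ undecided pairs are therefore undersampled for one of their signs. By conditional independence, full rank has probability at most $(1-\theta)^{r/4}\le e^{-3}$. The total success probability is at most $4/15+e^{-3}<1/3$. ∎

*Proof of Theorem 1(ii).* Take $\Delta=1$, $k=64q$ and $r=\lfloor(K-1)/(2k+2)\rfloor\ge K/(260q)$. For each pair, and for the filler block, let $D_j$ be its rank deficiency and let $x_j$ be its number of samples minus its rank. Then $\sum_jx_j\le0$, and always
$$D_j\ge\max\{0,-x_j\}\ge-\theta x_j.$$
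Suppose that pair $j$ is undecided and its blocks contain $a$ and $b$ samples. Each of them has rank $k+2$ with conditional probability at least $\theta$, so
$$\mathbb E[D_j\mid\omega,S]\ge\theta(k+2-a)_++\theta(k+2-b)_+\ge\theta(2-x_j).$$
Summing gives $\mathbb E\sum_jD_j\ge\frac{28}{15}\theta r\ge cK/q$. ∎

## Appendix B. Proof of Theorem 2

We need an estimate of a classical type [17], and include its proof.

**Lemma 3.** Let $2\le p<\nu$. Let $\zeta$ be the smallest singular value of a $p\times p$ corner of a uniform $\nu\times\nu$ orthogonal matrix. There is an absolute $c_0>0$ such that
$$\Pr\left[\zeta^2\le \frac{t^2}{(p-1)(\nu-p)}\right]\ge c_0t\qquad(0<t\le1).$$

*Proof.* Let $G$ be a $\nu\times p$ standard Gaussian matrix, with square top block $G_1$ and bottom block $G_2$. The corner has the law of $G_1(G^\top G)^{-1/2}$. Testing with a least singular vector $x$ of $G_1$ gives $\zeta\le\sigma_{\min}(G_1)/\|G_2x\|$. The denominator has law $\chi_{\nu-p}$ and is independent of $G_1$.

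An orthogonal change of columns, depending only on the first $p-1$ rows, brings $G_1$ to the form
$$\begin{pmatrix}B&0\\ w^\top&g\end{pmatrix}.$$
Here $(w,g)$ is standard Gaussian and independent of $B$. Multiplying on the left by $(-w^\top B^{-1},1)$ gives $\sigma_{\min}(G_1)\le|g|/\|B^{-\top}w\|$.

The matrix $BB^\top$ is Wishart of order $p-1$ with $p$ degrees of freedom. Hence $\|B^{-\top}w\|^2$, which has the law of $w^\top(BB^\top)^{-1}w$, is distributed as $\chi_{p-1}^2/\chi_2^2$. So $\zeta$ is stochastically dominated by $|g|\chi_2/(\chi_{p-1}\chi_{\nu-p})$, with independent factors.

The events $\chi_2\le1$, $\chi_{p-1}^2\ge p-1$ and $\chi^2_{\nu-p}\ge\nu-p$ have probabilities bounded below by an absolute constant. Finally, $\Pr[|g|\le t]\ge t/2$. ∎

*Proof of Theorem 2.* **The construction.** Put $m=18q$, $r=\lfloor(K-1)/(3m)\rfloor$ and $b=\lfloor N/(2K)\rfloor\ge N/(4K)$. For small enough $c$,
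$$r\ge K/(6m)\ge\max\{2s,4/c_0\}.$$
For $a=1,2,3$, let $C_a:\mathbb R^{3m}\to\mathbb R^{2m}$ delete the $a$-th third of the coordinates. Let $O_1,O_2,O_3$ be independent and uniform among the $2m\times2m$ orthogonal matrices that fix $\mathbf 1$. The matrix
$$\frac1{\sqrt2}\begin{pmatrix}O_1C_1\\O_2C_2\\O_3C_3\end{pmatrix}$$
has orthonormal columns, its range contains $\mathbf 1$, and every row has squared norm $1/2$. Repeat each row $b$ times and divide by $\sqrt b$. This gives a block with $6mb$ nodes and rank $3m$.

Use $r$ independent blocks and a filler block, and apply Lemma 1. The diagonal of $T$ is deterministic, so it gives the selector no information.

**What the queries reveal.** A query can be answered by one product with each $O_a^\top$, followed by one product with each $O_a$. Reveal all these products.

Suppose that an orthogonal matrix is uniform subject to its values on a subspace. Revealing one more image or preimage leaves it uniform subject to the enlarged constraints, by invariance. By induction, the matrices are independent given the final transcript. Each $O_a^\top$ is known on a subspace $E_a$ of dimension at most $2q+1$ and is otherwise uniform. Fix the transcript and the output $S$.

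If some block has fewer distinct sampled rows than its rank, then $A_S$ is singular and we are done. Otherwise at least $r-s\ge r/2$ random blocks have exactly $3m$ samples, all from distinct rows. Call these blocks *tight*.

**One tight block.** Its three groups contain at most $2m$ sampled rows each and $3m$ in total. Some group $a$ therefore contains between $m/3$ and $5m/3$ of them. Write this number as $p+2q+1$.

The corresponding coordinate subspace of $\mathbb R^{2m}$ has an orthonormal basis $(y_i)$ whose first $p$ vectors are orthogonal to $E_a$. Up to the common factor $1/\sqrt{2b}$, we may replace the sampled rows of this group by $y_i^\top O_aC_a$. This does not change $A_S$.

Condition further on the other two orthogonal matrices and on $O_a^\top y_i$ for $i>p$. The vectors $O_a^\top y_1,\dots,O_a^\top y_p$ now form a uniform orthonormal frame in a known subspace $\mathcal H$ of dimension $\nu\ge2m-4q-2$. Since $2q+1\le m/6$,
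$$p-1\ge m/9,\qquad \nu-p\ge m/6.$$

The other $3m-p$ rows are known and vanish on some $p$-dimensional subspace $\mathcal K$. Let $P_{\mathcal H}$ be the orthogonal projection onto $\mathcal H$. If $P_{\mathcal H}C_a$ is not injective on $\mathcal K$, the block is singular. Otherwise this contraction maps $\mathcal K$ onto a fixed $p$-dimensional subspace of $\mathcal H$, and the random frame acts on that subspace as the corner in Lemma 3. The smallest eigenvalue of the block's information matrix is then at most $\zeta^2/(2b)$. In either case, it is at most $27t^2/(bm^2)$ with probability at least $c_0t$.

**All tight blocks.** Take $t=4/(c_0r)\le1$. The blocks are conditionally independent. With probability at least $1-e^{-2}$, one of them therefore has an eigenvalue at most
$$\frac{C}{bm^2r^2}\le\frac{C'}{KN}.$$
This proves the first claim. The node variances in that block sum to the trace of its inverse information matrix, which is at least $KN/C'$. The block has $6mb\le54qN/K$ nodes, so one of them has variance at least $cK^2/q$. ∎

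## Appendix C. Proof of Theorem 3

The first two lemmas adapt standard tools. The third analyzes one round of deletions.

**Lemma 4.** Let $B\succeq0$ and $\Sigma=B+\sum_ia_ia_i^\top\succ0$ be $K\times K$. Keep each index $i$ independently with a positive probability $p_i\ge\min\{1,\beta a_i^\top\Sigma^{-1}a_i\}$. With probability at least $0.99$,
$$\tfrac12\Sigma\preceq B+\sum_{i\text{ kept}}a_ia_i^\top/p_i\preceq2\Sigma.$$

*Proof.* Consider independent positive semidefinite $K\times K$ matrices of norm at most $1/\beta$ whose means sum to $I$. By the matrix Chernoff bound [15, Theorem 1.1], their sum has spectrum in $[1/2,2]$ except with probability $2Ke^{-\beta/8}=0.01$. Apply this after conjugating by $\Sigma^{-1/2}$ and splitting the deterministic terms into small pieces. ∎

**Lemma 5.** Suppose that $U^\top U\preceq2I$ and $|S_0|\le n$. For any $S\subseteq S_0$, all $\kappa_i(S)$ and $\ell_i(S)$ can be estimated within $e^{\pm\gamma}$, with probability $1-\delta$, using
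$$O\left(\gamma^{-2}\ln\frac n\delta\cdot\mu^{-1/2}\ln\frac1{\mu\gamma}\right)$$
queries.

*Proof.* Consider the Bernstein ellipse with foci $0,2$ through $-\mu/2$. Its parameter satisfies $\rho\ge1+\sqrt\mu$. Inside it, $(x+\mu)^{-1/2}$ is analytic and bounded by $\sqrt{2/\mu}$. By [16, Theorem 8.2], the Chebyshev interpolant $\varphi$ of degree $D$ has error at most $4\sqrt{2/\mu}\,\rho^{-D}/(\rho-1)$ on $[0,2]$. Thus some $D=O(\mu^{-1/2}\ln\frac1{\mu\gamma})$ gives
$$e^{-\gamma/2}\le(x+\mu)\varphi(x)^2\le e^{\gamma/2}\qquad(0\le x\le2).$$

Let $g,g'$ be standard Gaussian vectors, and let $\Pi_S$ be the coordinate projection onto $S$. Consider
$$\sqrt\mu\,\varphi(U_SU_S^\top)g\qquad\text{and}\qquad 
U\varphi(U_S^\top U_S)V^\top g'=\varphi(UU^\top\Pi_S)\,UV^\top g'.$$
Their coordinates are centered Gaussians, with variances within $e^{\pm\gamma/2}$ of $\kappa_i(S)$ and $\ell_i(S)$ respectively.

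Both $UU^\top$ and $UV^\top$ are rescaled submatrices of $T$, so each vector costs at most $D+1$ queries. Average the squared coordinates over $O(\gamma^{-2}\ln(n/\delta))$ independent copies. The chi-squared tail bound and a union bound finish the proof. ∎

**Lemma 6.** Consider a round of Step 2 with $b=\lceil\gamma^2d\rceil$ draws that turns $S$ into $S'$. If its estimates are always accurate within $e^{\pm\gamma}$, then
$$\mathbb E\,Z_{S'}^{-1}\preceq\left(1+\frac{e^{7\gamma}}d\right)^bZ_S^{-1},\qquad 
\mathbb E\,|S\setminus S'|\ge(1-2\gamma)b.$$

*Proof.* The Woodbury identity gives, for $i\in S$,
$$\kappa_i(S)=1-\ell_i(S)=\frac1{1+\ell_i(S\setminus\{i\})},\qquad 
Z_{S\setminus\{i\}}^{-1}=Z_S^{-1}+\frac{Z_S^{-1}u_iu_i^\top Z_S^{-1}}{\kappa_i(S)}.\tag{2}$$
Hence $\kappa_i(S)$ is nondecreasing in $S$, and $\sum_{i\in S}\kappa_i(S)\ge|S|-K=d$.

Condition on the estimates $\hat\kappa_i$. The draws $i_1,\dots,i_b$ are then independent, with probabilities
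$$\pi_i\le e^{2\gamma}\kappa_i(S)/d.\tag{3}$$
For $i\in R$, define
$$\rho_i=\frac{\kappa_i((S\setminus R)\cup\{i\})}{\kappa_i(S)}=\frac1{\kappa_i(S)\,(1+\ell_i(S\setminus R))}.$$
Every deleted node has $\rho_i\ge e^{-5\gamma}$. Every drawn node with $\rho_i\ge e^{-\gamma}$ is deleted.

*Growth of the inverse.* We compare the round with a sequential process that starts from $W_0=S$. At time $t$, it removes $i_t$ if
$$i_t\in W_{t-1}\quad\text{and}\quad\kappa_{i_t}(W_{t-1})\ge e^{-5\gamma}\kappa_{i_t}(S).$$
Call the resulting set $W_t$.

When a node $i$ is first drawn, the current set contains $(S\setminus R)\cup\{i\}$. By monotonicity, this process removes every node that the algorithm deletes. Hence $W_b\subseteq S'$ and $Z_{S'}^{-1}\preceq Z_{W_b}^{-1}$.

Write $Z=Z_{W_{t-1}}$. By (2) and (3),
$$\mathbb E[Z_{W_t}^{-1}\mid i_1,\dots,i_{t-1}]
\preceq Z^{-1}+\frac{e^{7\gamma}}d\sum_{i\in W_{t-1}}Z^{-1}u_iu_i^\top Z^{-1}
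\preceq\left(1+\frac{e^{7\gamma}}d\right)Z^{-1}.$$
Iterating proves the first claim.

*Number of deletions.* Let $H=I-U_SZ_S^{-1}U_S^\top$, so that $0\prec H\preceq I$. Let $w_i$ be column $i$ of $H^{1/2}$, so that $\|w_i\|^2=\kappa_i(S)$. The Woodbury identity gives
$$(H_{RR})^{-1}=I+U_RZ_{S\setminus R}^{-1}U_R^\top.$$
A diagonal entry of an inverse Gram matrix is the reciprocal of the squared distance from that vector to the span of the others. Hence $\rho_i\|w_i\|^2$ is the squared distance from $w_i$ to $\operatorname{span}\{w_j:j\in R\setminus\{i\}\}$.

Let $P_t$ project onto the span of the vectors $w_{i_{t'}}$ with $t'\ne t$, and put $X_t=\|P_tw_{i_t}\|^2/\|w_{i_t}\|^2$. Since $P_t$ is independent of $i_t$, (3) gives
$$\mathbb E X_t\le\frac{e^{2\gamma}}d\,\mathbb E\operatorname{tr}(P_tH)\le\frac{e^{2\gamma}(b-1)}d\le e^{2\gamma}\gamma^2.$$
If $X_t\le1-e^{-\gamma}$, then $i_t$ was drawn only once, and $\rho_{i_t}=1-X_t\ge e^{-\gamma}$. So $i_t$ is deleted. By Markov's inequality, this condition fails with probability at most $e^{3\gamma}\gamma\le2\gamma$. Summing over $t$ proves the second claim. ∎

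*Proof of Theorem 3.* **Presampling.** For a standard Gaussian $g$, coordinate $i$ of $Tg$ has variance $T_{ii}$. So $O(\ln N)$ queries give all the estimates of Step 1 with probability $0.99$. In that case $\sum_ip_i\le5Np_0$. Markov's inequality and Lemma 4 then give, each with probability $0.99$,
$$|S_0|\le n,\qquad \tfrac12I\preceq U^\top U\preceq2I.$$
Fix such an outcome. Note that $500K\le n\le500\beta K$.

**Thinning.** We analyze an idealized run that has no round limit and replaces every inaccurate estimate by the exact value. Lemma 6 applies to each of its rounds.

Let $d_j$ and $b_j$ be the surplus and the number of draws in round $j$. We have $(s+1)/2\le d_j\le n$ and $0\le d_j-d_{j+1}\le b_j\le d_j$. Bounding the last round's term by $1$ and every other term by $\ln(d_j/d_{j+1})$ gives
$$\sum_j\frac{d_j-d_{j+1}}{d_j}\le\Lambda.$$
By Lemma 6, the nonnegative sum $\sum_j\big(b_j-(d_j-d_{j+1})\big)/d_j$ therefore has expectation at most $2\gamma\Lambda/(1-2\gamma)<0.01$. Hence, with probability $0.99$,
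$$\sum_j b_j/d_j\le\Lambda+1.\tag{4}$$
Each term $b_j/d_j$ is at least $\gamma^2$. The run thus ends almost surely, and under (4) it respects the round limit.

Let $F$ be the product of $(1+e^{7\gamma}/d_j)^{b_j}$ over the completed rounds. By Lemma 6, $\operatorname{tr}Z_S^{-1}/F$ is a nonnegative supermartingale whose initial value is at most $2K$. Its final value is at most $200K$ with probability $0.99$. Under (4), $\ln F\le e^{7\gamma}(\Lambda+1)\le\Lambda+2$. The thinned set therefore satisfies
$$|S|\le K+\frac s2,\qquad \operatorname{tr}Z_S^{-1}\le200Ke^{\Lambda+2}\le\frac{10^4Kn}{s+1}.\tag{5}$$

**Repair.** Since $\sum_{i\in S_0}\ell_i(S)\le2\operatorname{tr}Z_S^{-1}$,
$$\sum_ip_i'\le16\beta\mu\operatorname{tr}Z_S^{-1}+\mu n\le\frac{s+1}{200}.$$
With probability $0.99$, fewer than $(s+1)/2$ nodes are drawn. The final set $S^*$ then has at most $K+s$ nodes.

Apply Lemma 4 with $B=U_S^\top U_S$ and $a_i=\sqrt\mu\,u_i$. Here $\Sigma\succeq Z_S/2$, so $a_i^\top\Sigma^{-1}a_i\le2\mu\ell_i(S)$ and the probabilities $p_i'$ are admissible. Since $p_i'\ge\mu$, with probability $0.99$,
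$$2U_{S^*}^\top U_{S^*}\succeq B+\sum_{i\text{ drawn}}\frac{\mu}{p_i'}u_iu_i^\top\succeq\frac{Z_S}4.$$
Since $p_i\ge p_0$, it follows that $A_{S^*}\succeq p_0Z_S/8$. Now use (5), $Z_S\succeq\mu I$ and $n/p_0=500N$ to obtain
$$\operatorname{tr}A_{S^*}^{-1}\le\frac{CKN}{s+1},\qquad 
\|A_{S^*}^{-1}\|\le\frac8{p_0\mu}\le\frac{CKN\ln K}{(s+1)^2}.$$

**Probability and cost.** The actual run calls Lemma 5 at most $2(\Lambda+1)/\gamma^2+1=O(\ln^3K)$ times. Choose $\delta$ so that all these calls are accurate with probability $0.99$. On that event and the events above, the actual and idealized runs coincide. We have excluded eight events of probability at most $0.01$ each, so the success probability exceeds $0.9$.

Finally, $\gamma^{-1}=O(\ln K)$ and $\mu^{-1/2}=O(K\ln K/(s+1))$. Each call therefore costs $O(K\ln^5K/(s+1))$ queries. Summing over the calls and adding Step 1 gives the stated total. ∎
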